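# Earning and Learning with Varying Cost: A One-Period Proof of the Regret Bounds

Claude

*Autonomous unpublished manuscript*

We revisit the UCB-Like policy of Zhong, Hong, and Liu (2021), which chooses one of $K$ prices after observing a cost that changes over time. They proved that its expected regret over $T$ periods is $\mathcal O((\log T)^2)$ for continuous costs, and is bounded when the cost has finitely many values and each price is the best at one of them. We give a short, self-contained proof of both results. It rests on one inequality: in each period, the squared confidence width of any non-inferior price is at most a constant times the expected squared width of the chosen price. This inequality replaces the linear growth and martingale concentration arguments of the original proof. It also yields a finite-time $(\log T)^2$ bound for every $K$.

*Key words:* earning and learning; varying cost; upper confidence bound; margin condition; regret analysis

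## 1. Introduction

A firm that does not know its demand has to learn it from its own sales. The task changes when the unit cost moves over time, as it does for a grocer facing daily wholesale quotes or an importer facing an exchange rate. The best price then depends on the current cost, and at some costs two prices are almost equally profitable.

Zhong et al. (2021), henceforth ZHL, study this problem with a menu of $K$ prices. They observe that the expected profit of a price is its expected revenue times a known function of the cost, and they replace each expected revenue by an upper confidence bound (UCB). Their main result has two parts. With a continuous cost, the expected regret is $\mathcal O((\log T)^2)$. With finitely many costs, it is bounded by a constant if every price is *non-inferior*, that is, the unique best price at some cost.

The difficulty in both parts is to control the confidence widths of the prices that are not chosen in a period. The existing approach shows that each non-inferior price is chosen a linear number of times with high probability. We show that this step can be skipped.

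Suppose that the current cost makes the price $p_k$ the best by a margin $\delta$. Either the policy chooses $p_k$, or it loses at least $\delta$, which requires the chosen price to have width at least $\delta$. With widths truncated at one, both cases give

$$\text{width of the chosen price}\ \ge\ \delta\times\text{width of }p_k. \tag{1}$$

Such costs occur with probability bounded away from zero. Hence only the widths of the chosen prices need to be controlled, and their squares add up like a harmonic series.

Section 2 discusses earlier work, and section 3 states the model and the policy. The regret analysis is in section 4, and section 5 concludes. The appendix proves the standard UCB estimates and a sharper constant for two prices.

## 2. Literature Review and Contributions

### 2.1. Dynamic Pricing with Demand Learning

Rothschild (1974) modeled pricing from a finite menu as a multi-armed bandit (MAB) problem. The model with varying cost, the policy, and the regret rates studied here are due to ZHL. For $K=2$, they obtain a finite-time bound by a geometric argument. For general $K$, they show that the expected number of selections of a non-inferior price grows linearly (their Lemma 3). They then construct a martingale and apply Azuma's inequality to concentrate that number (their Lemma 4). The resulting bound for continuous costs is asymptotic.

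### 2.2. The MAB Problem

Similar rates are known for optimistic algorithms in linear bandits with independent covariates. Hamidi and Bayati (2020) and Song and Zhou (2022) obtain $(\log T)^2$ bounds under the margin condition of Goldenshluger and Zeevi (2013). Hao et al. (2020), Wu et al. (2020), and Papini et al. (2021) obtain bounded regret when the covariates are sufficiently diverse. Linear growth of information is the usual intermediate step here as well. For instance, Wu et al. establish it using doubling time frames and three kinds of error events, and Papini et al. use a high-probability bound on the smallest eigenvalue of the design matrix.

Our proof borrows several ideas. Lemma 1 and Proposition 1 are the usual UCB estimates, in the manner of Auer et al. (2002). Bounding regret by squared widths under a minimum gap goes back to Dani et al. (2008) and Abbasi-Yadkori et al. (2011). The dichotomy behind (1) also underlies the linear growth arguments above, where it is used to count selections over many periods. The closest precedent for our one-period use of it is the analysis of Thompson sampling by Agrawal and Goyal (2013). They bound the width of a comparison arm by the expected width of the played arm, using the randomness of the algorithm. In our setting the cost supplies the randomness.

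### 2.3. Our Contributions

- First, we derive both parts of ZHL's main result from one comparison inequality, Lemma 2. The continuous case needs no lower bound on selection counts, and the discrete case adds only Markov's inequality. The only other tool is Hoeffding's inequality for the revenue averages.
- Second, we obtain a finite-time $(\log T)^2$ bound for every $K$, with dependent costs and inferior prices allowed as in ZHL.

Our theorems, proposition, and corollary carry the same numbers as their counterparts in ZHL. None of their lemmas is used.

## 3. Problem Formulation and Pricing Policy

The prices are $0<p_1<\cdots<p_K$, where $K\ge2$. In period $t$, the firm observes a cost $c_t$, chooses a price $p_{I_t}$, and observes the revenue. The successive revenues at price $p_k$ are independent and identically distributed in $[0,1]$, with unknown mean $\pi_k$. At cost $c$, the expected profit of $p_k$ and its gap to the optimum are

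$$\mu_k(c)=\pi_k\Big(1-\frac c{p_k}\Big),\qquad \Delta_k(c)=\max_j\mu_j(c)-\mu_k(c).$$

The regret in period $t$ is $g_t=\Delta_{I_t}(c_t)$. The expected cumulative regret and the part of it due to $p_k$ are

$$\mathbf R(T)=\sum_{t=1}^T\mathbb E[g_t],\qquad \mathbf R_k(T)=\sum_{t=1}^T\mathbb E[g_t\,\mathbb I(I_t=k)].$$

Let $\mathscr F_{t-1}$ be the history before $c_t$ is observed. We write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given $\mathscr F_{t-1}$. The next assumption is in force throughout.

**Assumption 1.** *The costs have a common support $\mathbb C\subseteq[0,p_K]$. There is a constant $\underline F>0$ such that, for all $t$ and all $c\in\mathbb C$, the conditional density satisfies $f(c\,|\,\mathscr F_{t-1})\ge\underline F$ if the cost is continuous, and $\mathbb P_t(c_t=c)\ge\underline F$ if it is discrete.*

Let $\rho$ be the supremum of $\Delta_k(c)$ over all $k$ and $c\in\mathbb C$. Then $\rho\le p_K/p_1$, and $\rho\le1$ if $\mathbb C\subseteq[0,p_1]$.

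For $t>K$, let $N_{k,t}$ be the number of times $p_k$ is chosen before period $t$, and let $\bar\pi_{k,t}$ be the average of the corresponding revenues. Define

$$b_{k,t}=\sqrt{\frac{2\log t}{N_{k,t}}},\qquad \hat\mu_{k,t}(c)=(\bar\pi_{k,t}+b_{k,t})\Big(1-\frac c{p_k}\Big).$$

> **Algorithm 1: UCB-Like Policy (ZHL).** Try each price once in periods $1,\dots,K$. In each period $t>K$, choose $I_t\in\arg\max_k\hat\mu_{k,t}(c_t)$, breaking ties arbitrarily.

**Remark 1.** ZHL state no upper bound on the cost, but their Lemma 1, that $\hat\mu_{k,t}\ge\mu_k$ on $\mathbb C$ for all $k$, presupposes $\mathbb C\subseteq[0,p_1]$. Our condition is weaker, and it cannot be dropped. Take prices $1$ and $2$ with constant revenues $0$ and $1$, and independent costs uniform on $[1,3]$ or on $\{1,3\}$. While $N_{1,t}=1$, we have $1+b_{2,t}\le2b_{1,t}$. Thus $\hat\mu_{2,t}>\hat\mu_{1,t}$ at $c=1$ and $c=3$, and hence on $[1,3]$. The price $p_1$ is never chosen again although it is optimal for $c>2$, so the regret is linear.

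## 4. Regret Analysis

We begin with the confidence event and the widths.

**Definition 4.1.** *For $t>K$, let $\mathbf A_t=\{|\bar\pi_{k,t}-\pi_k|\le b_{k,t}\text{ for all }k\}$. The **width** of $p_k$ is $w_{k,t}=\min\{1,2b_{k,t}\}$, and the width of the chosen price is $W_t=w_{I_t,t}$.*

Notice that $\mathbf A_t$ and $w_{k,t}$ are determined by $\mathscr F_{t-1}$, whereas $W_t$ also depends on $c_t$. The following routine facts are proved in Appendix A.

**Lemma 1 (Standard UCB estimates).**

*(a) $\sum_{t>K}\mathbb P(\mathbf A_t^c)\le1$.*

*(b) For $t>K$, we have $g_t\le1$, and $g_t\le W_t$ on $\mathbf A_t$.*

*(c) For every $k$ and $T$, $\ \sum_{t=K+1}^TW_t^2\,\mathbb I(I_t=k)\le16(\log T)^2$.*

Parts (a) and (b) give

$$\mathbf R(T)\le K\rho+1+\sum_{t=K+1}^T\mathbb E[g_t\,\mathbb I(\mathbf A_t)]. \tag{2}$$

### 4.1. Inferior and Non-Inferior Prices

**Definition 4.2.** *A price $p_k$ is **non-inferior** if $\mu_k(c)>\max_{j\ne k}\mu_j(c)$ for some $c\in\mathbb C$. Otherwise it is **inferior**.*

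**Assumption 2 (Arm optimality).** *There is $r>0$ such that $\Delta_j(c)\ge r$ for every inferior price $p_j$ and every $c\in\mathbb C$.*

An inferior price behaves like a suboptimal arm in the classical MAB problem.

**Proposition 1.** *Suppose that Assumption 2 holds and $p_j$ is inferior. Then $\mathbf R_j(T)\le\rho+1+8\log T/r^2$ for all $T\ge1$.*

*Proof.* If $K<t\le T$, $I_t=j$, and $\mathbf A_t$ occurs, then $r\le g_t\le w_{j,t}$, so $N_{j,t}\le8\log T/r^2$. Each selection increases this count, so there are at most $8\log T/r^2$ such periods, each with regret at most one. Initialization adds at most $\rho$, and the events $\mathbf A_t^c$ add at most one. ∎

For non-inferior prices we have the following lemma, which is the key step of the paper.

**Lemma 2 (Width comparison).** *There is a constant $\gamma>0$ such that, for every non-inferior price $p_k$ and every $t>K$,*

$$\gamma\,w_{k,t}^2\le\mathbb E_t[W_t^2]\quad\text{on }\mathbf A_t.$$

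*Proof.* Choose $\delta\in(0,1]$ so small that

$$B_k=\{c\in\mathbb C:\ \mu_k(c)>\mu_j(c)+\delta\text{ for all }j\ne k\}$$

is nonempty for every non-inferior $p_k$. Each such set is relatively open in the support $\mathbb C$, so it has positive Lebesgue measure if the cost is continuous. For either type of cost, Assumption 1 gives a constant $q>0$ with

$$\mathbb P_t(c_t\in B_k)\ge q. \tag{3}$$

Suppose that $\mathbf A_t$ occurs and $c_t\in B_k$. If $I_t=k$, then $W_t=w_{k,t}$. If $I_t\ne k$, then $W_t\ge g_t>\delta$. Since $\delta\le1$ and $w_{k,t}\le1$, both cases give $W_t\ge\delta w_{k,t}$. Squaring and using (3) proves the claim with $\gamma=q\delta^2$. ∎

### 4.2. Continuous Cost

**Assumption 3 (Finite density).** *The cost is continuous, and there is $\xi>0$ such that $f(c\,|\,\mathscr F_{t-1})\le\xi$ for all $t$ and all $c\in\mathbb C$.*

The profit functions are straight lines. Let $\beta$ be the smallest positive difference between two of their slopes, with $\beta=1$ if all the lines are parallel.

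#### 4.2.1. The Case with $K=2$

The general proof below covers this case and does not depend on it. We record it only to recover the form of the leading constant in ZHL. If both prices are non-inferior, their profit functions cross at a point $x_O$, with $p_1$ optimal to the left and $p_2$ to the right. Let $\kappa_1$ and $\kappa_2$ be any positive constants that bound $\mathbb P_t(c_t<x_O)$ and $\mathbb P_t(c_t>x_O)$ from below for all $t$. They exist by (3).

**Theorem 1.** *Suppose that Assumption 3 holds, $K=2$, and neither price is inferior. Then, for all $T\ge1$,*

$$\mathbf R(T)\le\frac{8\xi x_O}{\pi_1-\pi_2}\Big(\frac1{\kappa_1}+\frac1{\kappa_2}\Big)(\log T)^2+2\rho+1.$$

The proof is in Appendix B. For $\mathbb C\subseteq[0,p_1]$, the additive term is at most $3$, in place of $\lceil8\log T/(\pi_1-\pi_2)^2\rceil+14.4$ in ZHL.

#### 4.2.2. The Case with General $K\ge2$

On $\mathbf A_t$, a non-inferior price of width $w$ loses at most $w$ when it is chosen. It can be chosen wrongly only on a set of costs of length $\mathcal O(w)$. Its expected regret in the period is therefore $\mathcal O(w^2)$, which is the quantity that Lemma 2 controls.

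**Theorem 2.** *Suppose that Assumptions 2 and 3 hold. Then, for all $T\ge1$,*

$$\mathbf R(T)\le K\rho+1+16K\Big(\frac1r+\frac{K^2\xi}{\beta\gamma}\Big)(\log T)^2.$$

*Proof.* Fix $t>K$ and let $p_k$ be non-inferior. If $0<\Delta_k(c)\le w_{k,t}$, then $0<\mu_j(c)-\mu_k(c)\le w_{k,t}$ for some $j$. The affine function $\mu_j-\mu_k$ is negative at some other cost, so its slope is nonzero and at least $\beta$ in absolute value. Thus $c$ lies in one of at most $K$ intervals, each of length at most $w_{k,t}/\beta$, and

$$\mathbb P_t\big(0<\Delta_k(c_t)\le w_{k,t}\big)\le K\xi w_{k,t}/\beta. \tag{4}$$

On $\mathbf A_t$ we have $g_t\le W_t$. If the chosen price is inferior, then also $g_t\ge r$, so $g_t\le W_t^2/r$. Therefore, on $\mathbf A_t$,

$$g_t\le\frac{W_t^2}r+\sum_{k\text{ non-inferior}}w_{k,t}\,\mathbb I\big(0<\Delta_k(c_t)\le w_{k,t}\big).$$

Applying (4) and then Lemma 2, we obtain on $\mathbf A_t$

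$$\mathbb E_t[g_t]\le\frac{\mathbb E_t[W_t^2]}r+\frac{K\xi}\beta\sum_{k\text{ non-inferior}}w_{k,t}^2\le\Big(\frac1r+\frac{K^2\xi}{\beta\gamma}\Big)\mathbb E_t[W_t^2].$$

Substitute this into (2), and use $\sum_{t=K+1}^TW_t^2\le16K(\log T)^2$ from Lemma 1(c). ∎

### 4.3. Discrete Cost

**Assumption 4 (Finite cost set).** *The support $\mathbb C$ is finite.*

Let $\eta$ be the smallest positive value of $\Delta_k(c)$ over all $k$ and $c\in\mathbb C$. (If there is none, the regret is zero.) On $\mathbf A_t$, a price that has been chosen $s$ times can be chosen wrongly only if $t$ is exponentially large in $s$. Lemma 2 makes such a long wait unlikely.

**Theorem 3.** *Suppose that Assumption 4 holds and no price is inferior. Then $\sup_T\mathbf R(T)<\infty$.*

*Proof.* For $K<t\le n$ we have $w_{k,t}^2\ge1/N_{k,t}\ge1/N_{k,n}$. Using Lemma 2 on $\mathbf A_t$, the bound $w_{k,t}\le1$ on $\mathbf A_t^c$, and Lemma 1(a) and (c),

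$$(n-K)\,\mathbb E\Big[\frac1{N_{k,n}}\Big]\le\sum_{t=K+1}^n\mathbb E[w_{k,t}^2]\le1+\frac{16K}\gamma(\log n)^2.$$

Hence there is a constant $C$ such that $\mathbb E[1/N_{k,n}]\le C/\sqrt n$ for all $k$ and all $n>K$.

For each $k$ and $s\ge1$, at most one period $t>K$ has $I_t=k$ and $N_{k,t}=s$. Let $M_{k,s}$ be the event that this period exists, $\mathbf A_t$ occurs in it, and $g_t>0$. On $M_{k,s}$ we have $\eta^2\le g_t^2\le8\log t/s$, so

$$t\ge n_s:=\max\big\{K+1,\ \lceil e^{\eta^2s/8}\rceil\big\}.$$

Consequently $N_{k,n_s}\le N_{k,t}=s$. By Markov's inequality,

$$\mathbb P(M_{k,s})\le\mathbb P(N_{k,n_s}\le s)\le s\,\mathbb E[1/N_{k,n_s}]\le Cs\,e^{-\eta^2s/16}.$$

Since $g_t\le1$ for $t>K$, inequality (2) gives

$$\mathbf R(T)\le K\rho+1+KC\sum_{s\ge1}s\,e^{-\eta^2s/16}.$$

The right-hand side is finite and does not depend on $T$. ∎

When inferior prices are present, the proof of Proposition 1 applies to every price if we replace $r$ by $\eta$ and count only the periods with $g_t>0$. Summing over the prices gives the following.

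**Corollary 1.** *Suppose that Assumption 4 holds. Then $\mathbf R(T)\le K(\rho+1)+8K\log T/\eta^2$ for all $T\ge1$.*

## 5. Concluding Remarks

Both main regret bounds for the UCB-Like policy follow from comparing, within one period, the width of a non-inferior price with the width of the chosen price. The comparison is conditional on the history, so dependence among the costs requires no further work. We have not tried to optimize the constants.

The argument also bears on a direction raised by ZHL, in which each price $p_k$ has its own observed cost. If that cost lies in $[0,p_k]$, Lemma 1 is unchanged. The proof of Theorem 2 then applies to any process of cost vectors that satisfies Assumption 2, inequality (3), and a bound of the form (4). The proof of Theorem 3 applies whenever (3) holds for every price and the positive gaps are bounded away from zero.

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* **24**: 2312–2320.

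Agrawal, S., N. Goyal. 2013. Thompson sampling for contextual bandits with linear payoffs. *Proceedings of ICML*, 127–135.

Auer, P., N. Cesa-Bianchi, P. Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. *Mach. Learn.* **47**(2–3): 235–256.

Dani, V., T. P. Hayes, S. M. Kakade. 2008. Stochastic linear optimization under bandit feedback. *Proceedings of COLT*.

Goldenshluger, A., A. Zeevi. 2013. A linear response bandit problem. *Stoch. Syst.* **3**(1): 230–261.

Hamidi, N., M. Bayati. 2020. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.

Hao, B., T. Lattimore, C. Szepesvári. 2020. Adaptive exploration in linear contextual bandit. *Proceedings of AISTATS*. arXiv:1910.06996.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **58**(301): 13–30.

Papini, M., A. Tirinzoni, M. Restelli, A. Lazaric, M. Pirotta. 2021. Leveraging good representations in linear contextual bandits. *Proceedings of ICML*. arXiv:2104.03781.

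Rothschild, M. 1974. A two-armed bandit theory of market pricing. *J. Econ. Theory* **9**(2): 185–202.

Song, Y., M. Zhou. 2022. Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735.

Wu, W., J. Yang, C. Shen. 2020. Stochastic linear contextual bandits with diverse contexts. *Proceedings of AISTATS*. arXiv:2003.02681.

Zhong, Y., L. J. Hong, G. Liu. 2021. Earning and learning with varying cost. *Prod. Oper. Manag.* **30**(8): 2379–2394.

## Appendix A: Proof of Lemma 1

(a) By Hoeffding (1963), the average of $s$ independent $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-2sx^2}$. Apply this to the first $s$ revenues of each price, with $x=\sqrt{2\log t/s}$. A union bound over the prices and over $s<t$ gives $\mathbb P(\mathbf A_t^c)\le2Kt^{-3}$. Finally, $\sum_{t>K}2Kt^{-3}\le1/K$.

(b) Write $i=I_t$, $a_k=1-c_t/p_k\le1$, and $U_k=\bar\pi_{k,t}+b_{k,t}>0$. Since $U_ia_i\ge U_Ka_K\ge0$, we have $0\le a_i\le1$. Thus $\mu_i(c_t)\ge0$, and so $g_t\le1$. On $\mathbf A_t$ we have $0\le\pi_k\le U_k\le\pi_k+2b_{k,t}$ for every $k$, and hence

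$$\mu_k(c_t)=\pi_ka_k\le\max\{0,U_ka_k\}\le U_ia_i\le\mu_i(c_t)+2b_{i,t}.$$

Therefore $g_t\le\min\{1,2b_{i,t}\}=W_t$.

(c) The sum is empty unless $T\ge3$. In the periods with $I_t=k$, the count $N_{k,t}$ takes distinct values in $\{1,\dots,T\}$. The sum is therefore at most

$$8\log T\sum_{s=1}^T\frac1s\le8\log T\,(1+\log T)\le16(\log T)^2.\qquad∎$$

## Appendix B: Proof of Theorem 1

The affine function $\mu_1-\mu_2$ takes both signs on $[0,p_2]$ and is nonpositive at $p_2$. It therefore equals $\beta(x_O-c)$ with $0<x_O<p_2$. Setting $c=0$ gives $\beta=(\pi_1-\pi_2)/x_O$.

Fix $t>2$. The affine function $\hat\mu_{1,t}-\hat\mu_{2,t}$ is negative at $p_2$. Let $y_t$ be its zero in $[0,p_2]$, or $-1$ if it has none there. The policy chooses $p_1$ when $c_t<y_t$ and $p_2$ when $c_t>y_t$.

Put $k=1$ if $y_t\ge x_O$, and $k=2$ otherwise. This index is determined by $\mathscr F_{t-1}$. Only $p_k$ can be chosen wrongly in period $t$. Moreover, $p_k$ is chosen at every cost at which it is the unique optimum, so $\mathbb P_t(I_t=k)\ge\kappa_k$.

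On $\mathbf A_t$, a wrong choice at distance $u$ from $x_O$ has regret $\beta u\le w_{k,t}$, and it can occur on only one side of $x_O$. Hence, on $\mathbf A_t$,

$$\mathbb E_t[g_t]\le\xi\int_0^{w_{k,t}/\beta}\beta u\,du=\frac{\xi w_{k,t}^2}{2\beta}\le\frac\xi{2\beta}\sum_{j=1}^2\frac{\mathbb E_t[W_t^2\,\mathbb I(I_t=j)]}{\kappa_j}.$$

Substituting into (2) and applying Lemma 1(c) proves the theorem. ∎
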